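\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of neural collapse in the orthoplex regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a classifier with $n$ classes and $d$-dimensional features, neural collapse leads to configurations on the sphere called \textit{softmax codes}.
Alcala et al.\ proved that these coincide with spherical codes when $d+2\leq n\leq 2d$.
We show that their theorem takes just one inequality beyond the usual proof of Rankin's bound: adding each weight vector to its feature vector produces vectors with pairwise nonpositive inner products.
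The same inequality gives self duality.
We also shorten their analysis of extreme temperatures, and we show that spherical codes are softmax codes for all $d,n\geq2$.
\end{abstract}

\section{Introduction}

The last layer of a neural classifier compares a feature vector in $\mathbb{R}^d$ against $n$ weight vectors, one per class.
Papyan, Han, and Donoho~\cite{PHD} observed that late in training, the features of each class gather at a single point, these points form a regular simplex, and the weights line up with them.
They named this behavior \textit{neural collapse}.
A simplex only fits when $n\leq d+1$, so what takes its place when there are more classes?

Jiang et al.~\cite{Jiang} studied this question in an unconstrained features model~\cite{MPP}, where the weights $W=\{w_k\}_{k\in[n]}$ and features $H=\{h_{k,i}\}_{k\in[n],i\in[m]}$ range freely over the unit sphere $S^{d-1}$.
As the temperature $\tau$ vanishes, minimizers of the cross-entropy loss accumulate at minimizers of\footnote{We use the sign convention of~\cite{Jiang}. The corresponding display in~\cite{Alcala} has $w_k$ and $w_{k'}$ interchanged.}
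\[
\mathcal{L}_{\operatorname{HM}}(W,H)
:=\max_{k\in[n]}\max_{i\in[m]}\max_{k'\neq k}\,\langle w_{k'}-w_k,h_{k,i}\rangle,
\]
which are called \textbf{hardmax codes}.
Two measures of separation are relevant to their geometry.
For $X=\{x_i\}_{i\in[n]}$ in $S^{d-1}$, write $C_j:=\operatorname{conv}\{x_i\}_{i\neq j}$ and
\[
\delta(X):=\min_{j\in[n]}\operatorname{dist}(x_j,C_j),
\qquad
\alpha(X):=\max_{i\neq j}\,\langle x_i,x_j\rangle.
\]
Maximizers of $\delta$ are \textbf{softmax codes}, and minimizers of $\alpha$ are \textbf{spherical codes}.
Jiang et al.\ showed that the weights of a hardmax code form a softmax code.
They also conjectured that softmax codes and spherical codes are the same, and they confirmed this for $d=2$ and for $n\leq d+1$.

The main theorem of Alcala et al.~\cite{Alcala} settles the conjecture in the \textbf{orthoplex regime} $d+2\leq n\leq 2d$.
Their proof, the only one we know of, imports the bound $\delta\leq1$ from~\cite{Jiang} and the bound $\alpha\geq0$ from Rankin~\cite{Rankin}.
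It then applies Radon's theorem and makes two separate distance estimates, according to whether the two Radon hulls meet at the origin.

In Section~\ref{sec.main}, we give a proof that needs no imported bounds, no Radon point, and no case distinction.
The idea is to run the standard argument for Rankin's bound on the \textit{sums} of weights and features.
This proves both bounds and identifies their equality cases at the same time.
Sections~\ref{sec.dual} and~\ref{sec.temp} give short proofs of the other two theorems of~\cite{Alcala}.
In Section~\ref{sec.beyond}, we use the same sums outside of the orthoplex regime, and Section~\ref{sec.discussion} records what remains open.

\section{Softmax codes from sums of weights and features}
\label{sec.main}

Our goal in this section is the following characterization.

\begin{theorem}[Theorem~2 in~\cite{Alcala}]
\label{thm.main}
Let $d\geq2$ and $n\geq d+2$.
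Every $n$-point configuration $X$ in $S^{d-1}$ satisfies $\delta(X)\leq1$, with equality exactly when $\alpha(X)=0$.
If in addition $n\leq2d$, then $X$ is a softmax code if and only if it is a spherical code.
\end{theorem}

We use two lemmas.
The first is classical.
It contains Rankin's bound, and its proof is the one that shows simple roots are linearly independent~\cite[\S10.1]{Humphreys}.

\begin{lemma}
\label{lem.obtuse}
Suppose $y_1,\ldots,y_n\in\mathbb{R}^d$ satisfy $\langle y_i,y_j\rangle\leq0$ whenever $i\neq j$.
\begin{itemize}
\item[(a)]
If $\sum_i c_iy_i=0$, then $\langle y_i,y_k\rangle=0$ whenever $c_i>0\geq c_k$.
\item[(b)]
If $n\geq d+2$, then for every $k$, there is some $i\neq k$ with $\langle y_i,y_k\rangle=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), put $v:=\sum_{c_i>0}c_iy_i=\sum_{c_j\leq0}|c_j|y_j$.
The inner product of these two expressions is nonpositive, so $v=0$.
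If $c_k\leq0$, then $0=\langle v,y_k\rangle=\sum_{c_i>0}c_i\langle y_i,y_k\rangle$ is a sum of nonpositive terms, all of which must vanish.
For (b), the $n-1>d$ vectors other than $y_k$ are linearly dependent, so (a) applies to a relation with $c_k=0$ and some $c_i>0$.
\end{proof}

The second lemma is the new step.
Its substitution $(x,h)\mapsto(x+h,x-h)$ is familiar from Minty's work on monotone operators~\cite{Minty}.

\begin{lemma}
\label{lem.sums}
Let $n\geq d+2$, and suppose $X=\{x_j\}_{j\in[n]}$ and $\{h_j\}_{j\in[n]}$ in $S^{d-1}$ satisfy
\[
\langle h_j,x_j-x_i\rangle\geq1
\qquad\text{whenever } i\neq j.
\]
Then $h_j=x_j$ for every $j$, and $\alpha(X)=0$.
\end{lemma}

\begin{proof}
Put $y_j:=x_j+h_j$ and $z_j:=x_j-h_j$.
For $i\neq j$, we have $\langle h_j,x_i\rangle\leq\langle h_j,x_j\rangle-1=-\frac12\|z_j\|^2$, and so
\begin{align*}
\langle y_i,y_j\rangle
&=\langle z_i,z_j\rangle+2\langle h_i,x_j\rangle+2\langle h_j,x_i\rangle\\
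&\leq\langle z_i,z_j\rangle-\|z_i\|^2-\|z_j\|^2
\leq-\tfrac12\big(\|z_i\|^2+\|z_j\|^2\big).
\end{align*}
By Lemma~\ref{lem.obtuse}(b), every $j$ has an $i\neq j$ for which the left-hand side is zero, and this forces $z_j=0$.
Then the numbers $\langle x_i,x_j\rangle=\frac14\langle y_i,y_j\rangle$ are nonpositive and some of them vanish, i.e., $\alpha(X)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Suppose $\delta(X)\geq1$.
Let $p_j$ be the point of $C_j$ nearest to $x_j$, and let $h_j$ be the unit vector in the direction of $x_j-p_j$.
The nearest point satisfies $\langle h_j,p-p_j\rangle\leq0$ for all $p\in C_j$, so
\begin{equation}
\label{eq.margin}
\langle h_j,x_j-x_i\rangle
\geq\|x_j-p_j\|
\geq\delta(X)
\qquad\text{whenever } i\neq j.
\end{equation}
Lemma~\ref{lem.sums} gives $h_j=x_j$ and $\alpha(X)=0$, and for an orthogonal pair $x_i,x_j$, \eqref{eq.margin} reads $1\geq\delta(X)$.
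Thus $\delta(X)$ never exceeds $1$, and equality implies $\alpha(X)=0$.
The converse follows from
\begin{equation}
\label{eq.easy}
\delta(X)
\geq\min_{j\in[n]}\min_{p\in C_j}\,\langle x_j,x_j-p\rangle
=1-\alpha(X),
\end{equation}
which holds for every $X$ by Cauchy--Schwarz.
Finally, $\alpha$ is never negative by Lemma~\ref{lem.obtuse}(b), and when $n\leq2d$, it vanishes on any $n$ of the vectors $\pm e_1,\ldots,\pm e_d$.
In this case, both kinds of code are therefore described by $\alpha(X)=0$.
\end{proof}

\section{Self duality from the same inequality}
\label{sec.dual}

In~\cite{Alcala}, the next result is obtained by excluding two kinds of rattlers, with the help of a structure theorem from~\cite{CKMP}, and then invoking a criterion from~\cite{Jiang}.
Here, it is immediate from Lemma~\ref{lem.sums}.

\begin{theorem}[Theorem~5 in~\cite{Alcala}]
If $d+2\leq n\leq2d$ and $(W,H)$ is a hardmax code, then $h_{k,i}=w_k$ for all $k\in[n]$ and $i\in[m]$.
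\end{theorem}

\begin{proof}
Taking the weights to be a spherical code and the features equal to the weights gives loss $-1$, so $\mathcal{L}_{\operatorname{HM}}(W,H)\leq-1$.
For each $i\in[m]$, Lemma~\ref{lem.sums} then applies to $W$ and $\{h_{k,i}\}_{k\in[n]}$.
\end{proof}

\section{The best softmax codes at extreme temperatures}
\label{sec.temp}

At a positive temperature $\tau=1/\beta$, the cross-entropy loss of a self-dual configuration is
\[
\mathcal{L}_{\operatorname{CE}}^{(\tau)}(W,W)
=\frac{E(W)}{n}-\beta,
\qquad
E(W):=\sum_{k=1}^n\log\sum_{j=1}^ne^{\beta\langle w_j,w_k\rangle}.
\]
This loss breaks ties between softmax codes, and we need some vocabulary to name the winners.

\begin{definition}
Let $d+2\leq n\leq2d$, and put $l:=n-d$.
A \textbf{type} is a tuple $(d_1,\ldots,d_l)$ of positive integers with sum $d$.
A \textbf{simplex sum} of this type consists of the $n$ unit-norm vertices of origin-centered regular simplices of dimensions $d_1,\ldots,d_l$ in mutually orthogonal subspaces.
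It is \textbf{low-entropy} if at most one $d_r$ exceeds $1$ (a simplex together with an orthoplex), and \textbf{high-entropy} if any two of the $d_r$ differ by at most $1$.
\end{definition}

Every simplex sum has $\alpha=0$, and so it is a softmax code by Theorem~\ref{thm.main}.

\begin{theorem}[Theorem~12 in~\cite{Alcala}]
\label{thm.temp}
Let $d+2\leq n\leq2d$.
There are $0<\tau_-(n)<\tau_+(n)<\infty$ such that every minimizer of $\mathcal{L}_{\operatorname{CE}}^{(\tau)}(W,W)$ over the $n$-point softmax codes in $S^{d-1}$ is low-entropy if $\tau<\tau_-(n)$ and high-entropy if $\tau>\tau_+(n)$.
\end{theorem}

We first reduce to a finite problem.
The two uses of Jensen's inequality below follow~\cite{Alcala,LS}, and the splitting into orthogonal components is well known~\cite{CKMP,Fuglede}.
What shortens the argument is merging the components into exactly $l$ batches at the outset, so that no leftover vectors or unused dimensions need separate treatment.

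\begin{lemma}
\label{lem.types}
For every $\tau>0$, each minimizer in Theorem~\ref{thm.temp} is a simplex sum whose type minimizes $\sum_rf(d_r)$, where
\[
f(t):=(t+1)\log\big(n-t-1+e^\beta+te^{-\beta/t}\big).
\]
\end{lemma}

\begin{proof}
Take any softmax code $W$, so that $\alpha(W)=0$, and form the graph on $[n]$ that joins $j$ and $k$ when $\langle w_j,w_k\rangle<0$.
Distinct components are orthogonal.
By Lemma~\ref{lem.obtuse}(a) and connectedness, a nontrivial linear relation within a component involves all of its vectors.
Deleting one vector from each component of size at least $2$ therefore leaves a linearly independent set, so there are at least $n-d=l$ such components.
Merge components to partition $[n]$ into exactly $l$ mutually orthogonal batches, of sizes $d_r+1\geq2$.
Then $(d_1,\ldots,d_l)$ is a type.

Consider a batch $S$ of size $t+1$.
For $k\in S$, let $a_k$ be the average of $\langle w_j,w_k\rangle$ over $j\in S\setminus\{k\}$, and let $a$ be the average of the $a_k$.
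Since $0\leq\|\sum_{k\in S}w_k\|^2=(t+1)(1+ta)$, we have $a\geq-1/t$.
Put $c:=n-t-1+e^\beta>0$.
The functions $s\mapsto e^{\beta s}$ and $s\mapsto\log(c+te^{\beta s})$ are strictly convex and strictly increasing, so the contribution of $S$ to $E(W)$ is
\[
\sum_{k\in S}\log\Big(c+\sum_{j\in S\setminus\{k\}}e^{\beta\langle w_j,w_k\rangle}\Big)
\geq\sum_{k\in S}\log(c+te^{\beta a_k})
\geq(t+1)\log(c+te^{\beta a})
\geq f(t),
\]
with equality throughout exactly when all pairs in $S$ have inner product $-1/t$.
Hence $E(W)\geq\sum_rf(d_r)$, with equality only for a simplex sum.
Since the simplex sums of each type are softmax codes that attain this value, the result follows.
\end{proof}

As there are only finitely many types, leading-order expansions can replace the analysis of $f''$ in~\cite{Alcala}.

\begin{proof}[Proof of Theorem~\ref{thm.temp}]
Write $f(t)=(t+1)\log(N-\varphi(t))$ with $N:=n-1+e^\beta$ and $\varphi(t):=t(1-e^{-\beta/t})$.
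As $\beta\to\infty$, we have $N\to\infty$ and $\varphi(t)\to t$.
As $\beta\to0$, we have $N\to n$ and $\varphi(t)=\beta-\beta^2/(2t)+O(\beta^3)$.
Since $\sum_r(d_r+1)=n$, it follows that
\[
\sum_rf(d_r)=
\begin{cases}
\displaystyle n\log N-\frac1N\Big(d+\sum_rd_r^2+o(1)\Big)&\text{as }\beta\to\infty,\\[1.2em]
\displaystyle n\log(N-\beta)+\frac{\beta^2}{2n}\Big(l+\sum_r\frac1{d_r}+o(1)\Big)&\text{as }\beta\to0.
\end{cases}
\]
For a given $n$, there are finitely many choices of $d$ and of type.
So, past thresholds that depend only on $n$, an optimal type maximizes $\sum_rd_r^2$ when $\tau$ is small and minimizes $\sum_r1/d_r$ when $\tau$ is large.
The former forces low entropy, since replacing entries $a\geq b\geq2$ with $a+1$ and $b-1$ increases the sum of squares.
The latter forces high entropy, since replacing entries $a\geq b+2$ with $a-1$ and $b+1$ decreases the sum of reciprocals.
\end{proof}

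\section{Beyond the orthoplex regime}
\label{sec.beyond}

After normalization, the sums in Lemma~\ref{lem.sums} turn any softmax code into a spherical code.
This proves one inclusion in the conjecture of Jiang et al., as well as the other inclusion in the absence of rattlers.
Here, a \textbf{rattler} of $X$ is an index $j$ such that $\langle x_i,x_j\rangle<\alpha(X)$ for every $i\neq j$.
(See~\cite{BBNP} for related comparisons between spherical codes and pairs of configurations with a margin.)

\begin{theorem}
\label{thm.general}
Let $d,n\geq2$.
Over $n$-point configurations in $S^{d-1}$, we have $\max\delta=1-\min\alpha$, and every spherical code is a softmax code.
If no spherical code with these parameters has a rattler, then every softmax code is also a spherical code.
\end{theorem}

\begin{proof}
Let $X$ be a softmax code.
Then $\delta(X)\geq1-\min\alpha>0$ by~\eqref{eq.easy}, so we may define $p_j$ and $h_j$ as in the proof of Theorem~\ref{thm.main}, and~\eqref{eq.margin} holds.
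Note that $\langle x_j,h_j\rangle\geq0$ since $\langle x_j,p_j\rangle\leq1$.
The vectors $y_j:=x_j+h_j$ and $z_j:=x_j-h_j$ therefore satisfy $\|y_j\|\geq\|z_j\|$ and $\|y_j\|^2+\|z_j\|^2=4$.
Factoring both sides of $\|y_i\|^2-\|y_j\|^2=\|z_j\|^2-\|z_i\|^2$ gives
\[
\big|\|y_i\|-\|y_j\|\big|
\leq\big|\|z_i\|-\|z_j\|\big|
\leq\|z_i-z_j\|.
\]
Define $U=\{u_j\}_{j\in[n]}$ by $u_j:=y_j/\|y_j\|$.
For $i\neq j$, we combine the above with~\eqref{eq.margin} to get
\begin{align*}
2\|y_i\|\|y_j\|\big(1-\langle u_i,u_j\rangle\big)
&=\|y_i-y_j\|^2-\big(\|y_i\|-\|y_j\|\big)^2\\
&\geq\|y_i-y_j\|^2-\|z_i-z_j\|^2
=4\langle h_i-h_j,x_i-x_j\rangle
\geq8\delta(X).
\end{align*}
Since $\|y_i\|,\|y_j\|\leq2$, it follows that $\langle u_i,u_j\rangle\leq1-\delta(X)$, and strictly so if $h_j\neq x_j$.
Thus $\alpha(U)\leq1-\delta(X)\leq\min\alpha$, and equality must hold throughout.
This proves $\max\delta=1-\min\alpha$, and then~\eqref{eq.easy} shows that spherical codes maximize $\delta$.
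Moreover, $U$ is a spherical code in which every $j$ with $h_j\neq x_j$ is a rattler.
If there is no such $j$, then~\eqref{eq.margin} gives $\alpha(X)\leq1-\delta(X)=\min\alpha$.
\end{proof}

\section{Discussion}
\label{sec.discussion}

Adding weights to features converts a one-versus-rest margin into a pairwise separation, and in the orthoplex regime, elementary linear algebra does the rest.
By Theorem~\ref{thm.general}, finding the optimal margin for $n>2d$ amounts to finding the optimal value of $\alpha$.
Two questions are left unanswered.
Can a softmax code fail to be a spherical code?
Any example must have parameters for which some spherical code has rattlers.
Also, is there a version of Lemma~\ref{lem.sums} at positive temperature?
Theorem~\ref{thm.temp} only compares self-dual softmax codes with one another, and such a lemma might help to compare them with all pairs $(W,H)$.

\end{document}
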